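# Collusion-Proof Efficiency Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an efficiency ranking distributes rewards, a group of firms may gain by wasting output in order to move the estimated frontier. We determine how accurate a ranking can be if no group ever gains in this way. The setting is a multiplicative frontier model with $n$ firms, $p$ inputs that cannot be manipulated, efficiency independent of the inputs, and mild bounds on the densities. We measure the largest relative rank error among firms away from the edge of the design, at confidence $1-1/n$. Its optimal order is $(\log n/n)^{2/(p+4)}$ for $p\le3$, and $n^{-1/p}$ up to a logarithmic factor for $p\ge4$. A network flow rule attains these rates for frontiers with two bounded derivatives, using a lottery only when $p\ge4$. They cannot be improved even for a translog frontier with known distributions. If independence is weakened to a constant conditional mean and variance, or if firms can also waste inputs, no collusion-proof ranking is uniformly consistent.

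*Keywords:* Nonparametric Frontier Models, Efficiency Rankings, Yardstick Competition, Minimax Rates.

*JEL Codes:* C14, C21, D24, D82.

## 1. Introduction

Since Farrell (1957), a firm's efficiency has been measured against a frontier estimated from a sample of firms. Suppose firm $i$ turns inputs $X_i\in\mathbb R^p_+$ into output $Y_i$, and let $\rho(x)$ be the largest output feasible with inputs $x$. Its efficiency $R_i\in(0,1]$ is defined by

$$Y_i=\rho(X_i)R_i,\qquad i=1,\dots,n.\tag{1}$$

One family of estimators of $\rho$ envelops the data. It includes data envelopment analysis (Charnes et al. (1978)) and the local polynomial envelopes of Hall and Van Keilegom (2009) and Jirak et al. (2014). A second family recovers the shape of $\rho$ from conditional moments (Martins-Filho and Yao (2007), Martins-Filho, Torrent and Ziegelmann (2013)). The authors of the last paper motivate frontier estimation by the rankings it produces, which managers and governments use to distribute resources.

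That use raises a problem that the statistical theory leaves out. The firms being ranked supply the data. A firm with no prospect of a reward loses no reward by producing less. By doing so it can lower the fitted frontier near a partner and lift that partner above a rival. We call a ranking *collusion-proof* if no group can raise its total reward by wasting output, under any reward schedule that favors better ranks. Ranking firms within fixed peer groups has this property, but the usual balance of bias and variance then gives an error of order only $(\log n/n)^{1/(p+2)}$.

In this paper we find the best accuracy that collusion-proofness allows. The main results assume fixed inputs, efficiency independent of the inputs, and the density bounds of Section 2. They concern the largest error among firms away from the edge of the design.

1. For $p\le3$ the optimal error has order $(\log n/n)^{2/(p+4)}$, the uniform rate of local linear smoothing. A deterministic rule attains it.
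2. For $p\ge4$ the optimal error is $n^{-1/p}$ up to a logarithmic factor. From five inputs on, this is slower than local linear smoothing by a power of $n$.
3. These rates are the same for a translog family with $p+2$ parameters as for all frontiers with two bounded derivatives. Even for Cobb–Douglas frontiers, the average error over all firms is at least of order $n^{-2/(p+4)}$.

Collusion-proofness therefore imposes a curse of dimensionality on parametric models. We also show that under the moment conditions of Martins-Filho et al. (2013) alone, no collusion-proof ranking is uniformly consistent.

Incentives in benchmarking have been studied by Shleifer (1985), Bogetoft (1997) and Tangerås (2002). Barlevy and Neal (2012) propose rewarding ranks within peer groups. Collusion with side payments in tournaments is treated by Altman and Kleinberg (2010), and strategyproof linear regression by Chen et al. (2018). To our knowledge, no earlier work gives minimax rates for collusion-proof rankings.

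Several of our tools have precedents. Our monotonicity condition is a form of gross substitutes (Kelso and Crawford (1982)). Our rule satisfies it by the network argument of Granot and Veinott (1985), and it resembles the regression rank scores of Gutenbrunner and Jurečková (1992). That order preservation limits accuracy is known for positive linear operators (Korovkin (1960)) and monotone difference schemes (Harten et al. (1976)). This idea underlies our bounds with exponent $2/(p+4)$. The bound $n^{-1/p}$ needs a different argument.

Section 2 gives the model and the ranking procedure. Section 3 states the rates, Section 4 gives two impossibility results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Statistical Model and Ranking Procedure

Let $Z_i$ be the vector of log inputs. Put $y_i=\log Y_i$, $e_i=\log R_i$ and $f(z)=\log\rho(e^{z_1},\dots,e^{z_p})$. Then (1) reads $y_i=f(Z_i)+e_i$. The number $p$ and a constant $B\ge1$ are fixed.

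**Assumption A1.** The pairs $(Z_i,e_i)$ are independent and identically distributed. $Z_i$ takes values in $[0,1]^p$ and has a density between $1/B$ and $B$.

**Assumption A2.** $e_i$ is independent of $Z_i$. It has distribution function $F$ and density $g_e\le B$.

**Assumption A3.** $f$ belongs to the class $\mathcal S$ of twice continuously differentiable functions whose first and second partial derivatives are bounded by $B$.

**Assumption A4.** $g_e$ is bounded away from zero on some interval.

A4 is used only for lower bounds. Firms may be sparse near the frontier, or their density may jump there.

A *ranking rule* is a measurable map from inputs and $y\in\mathbb R^n$ to a lottery over permutations $(r_1,\dots,r_n)$, with rank 1 the best. It is *deterministic* if the lottery is always degenerate. Suppressing the inputs, we write $\pi_i^k(y)$ for the probability that $r_i\le k$. Thus $\sum_i\pi^k_i(y)=k$.

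**Definition.** A rule is *collusion-proof* if the following holds for all inputs, all rewards $v_1\ge\dots\ge v_n$ and all coalitions $S$. If $y'\le y$ and $y'=y$ outside $S$, then the expectation of $\sum_{i\in S}v_{r_i}$ is no larger at $y'$ than at $y$.

**Lemma 1.** *A rule is collusion-proof if and only if, for all $j$ and $k$,*

$$y'\le y\ \text{ and }\ y'_j=y_j\quad\Longrightarrow\quad\pi_j^k(y')\ge\pi_j^k(y).\tag{M}$$

*A deterministic rule that resists all coalitions of at most three firms is collusion-proof.*

Condition (M) is also a fairness requirement: no firm is demoted because other firms did worse.

Our procedure has three stages and one tuning parameter, an integer $m$.

First, divide $[0,1]^p$ into $m^p$ equal cubes, called cells. Let $\alpha(i)$ be the cell of firm $i$, and put $\nu=n/m^p$. Join cells that share a face by an arbitrarily oriented edge. For a flow $\phi$ on the edges, let $(\operatorname{div}\phi)_\alpha$ be the net outflow from cell $\alpha$.

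Second, for each $k=0,\dots,n$, let $\pi^k$ solve

$$\max_{\pi\in[0,1]^n,\ \phi}\ \sum_i\Big(y_i\pi_i-\frac{\pi_i^2}{2m}\Big)-\frac{\sum_{\text{edges}}\phi^2}{2m\nu}\quad\text{s.t.}\quad(\operatorname{div}\phi)_\alpha=\sum_{i:\alpha(i)=\alpha}\big(\pi_i-1\{i\le k\}\big)\ \ \forall\alpha.\tag{2}$$

The labels $1,\dots,n$ are fixed before the data are seen, so they give each cell a provisional share of the top $k$ places. Cells then borrow places from one another at a quadratic cost. The constraints force $\sum_i\pi_i=k$.

In the *continuous version* the solution is unique. In the *integer version* we require $\pi$ and $\phi$ to be integer valued and take the lexicographically largest optimal $\pi$. This is a minimum cost flow problem.

**Lemma 2.** *In both versions, if $y'\le y$, $y'_j=y_j$ and $k'\ge k$, then $\pi_j^{k'}(y')\ge\pi_j^k(y)$.*

Third, form the matrix with entries $\pi_i^k-\pi_i^{k-1}$. By Lemma 2 it is doubly stochastic, so by Birkhoff's theorem it is a mixture of permutation matrices. Draw the ranking from such a mixture. In the integer version the matrix is already a permutation matrix and the rule is deterministic.

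By Lemmas 1 and 2, both versions are collusion-proof for every sample. Neither requires knowledge of $F$, of the input density or of the level of the frontier.

## 3. Asymptotic Characterization of Collusion-Proof Rankings

Let $r_i^*$ be the true rank of $R_i$, and let $d(z)$ be the distance from $z$ to the boundary of $[0,1]^p$. Put $\lambda=m^{2-p/2}$ for $p\le3$, $\lambda=\log m$ for $p=4$, and $\lambda=1$ for $p\ge5$.

**Theorem 1.** *Assume A1–A3, $m\ge4$ and $\nu\ge\lambda\log n$. For the integer version assume also $\nu\ge\sqrt m$. There is $C=C(p,B)$ such that, with probability at least $1-1/n$,*

$$\frac{|r_i-r_i^*|}{n}\le\frac{C}{m\,d(Z_i)}\qquad\text{for all }i.$$

The largest admissible $m$ depends only on $n$ and $p$. For the continuous version it makes $1/m$ of order

$$\bar\epsilon_n=\begin{cases}(\log n/n)^{2/(p+4)},&p\le3,\\(\log^2n/n)^{1/4},&p=4,\\(\log n/n)^{1/p},&p\ge5.\end{cases}$$

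The integer version has the same rate for $p\le3$, and the rate $n^{-2/(2p+1)}$ for $p\ge4$.

To state optimality, fix $G=[d_0,1-d_0]^p$ with $0<d_0<1/2$, and define

$$\Delta=\frac1n\max_{i:Z_i\in G}|r_i-r_i^*|,\qquad\bar\Delta=\frac1{n^2}\sum_{i=1}^n|r_i-r_i^*|.$$

For a class $\mathcal F$ of log frontiers, let $\epsilon_n(\mathcal F)$ be the infimum of those $\epsilon$ for which some collusion-proof rule satisfies $P_f(\Delta>\epsilon)\le1/n$ for all $f\in\mathcal F$. The rule may depend on the distributions of $Z_i$ and $e_i$.

Let $\mathcal T\subset\mathcal S$ consist of the translog functions $\theta_0+\theta'z+\theta_{p+1}|z|^2$. The coefficients range over a fixed open set, however small, that contains a point with $\theta_{p+1}=0$. Let $\mathcal C$ be the Cobb–Douglas members of $\mathcal T$, those with $\theta_{p+1}=0$.

**Theorem 2.** *Assume A1, A2 and A4. There are $c,C>0$ such that, for all large $n$,*

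$$c\max\big\{(\log n/n)^{2/(p+4)},\ n^{-1/p}\big\}\le\epsilon_n(\mathcal T)\le\epsilon_n(\mathcal S)\le C\bar\epsilon_n.$$

The two ends have the same order for $p\le3$. For $p\ge4$ they differ by a factor of order $(\log n)^{1/p}$.

For comparison, suppose that $e_i$ is bounded and manipulation is ignored. Ranking by least squares residuals then has error of order $(\log n/n)^{1/2}$ on $\mathcal T$. Ranking by local linear residuals has error of order $(\log n/n)^{2/(p+4)}$ on $\mathcal S$ (see Stone (1982)).

The intuition for the term $n^{-1/p}$ is as follows. A firm that rises in the ranking must displace another. The proof shows, in effect, that the displaced firm must be able to lie within a distance comparable to the error. Neighboring firms, however, are about $n^{-1/p}$ apart.

**Theorem 3.** *Assume A1, A2 and A4. There is $c>0$ such that, for all large $n$, every collusion-proof rule satisfies*

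$$\sup_{f\in\mathcal C}E_f\bar\Delta\ge c\,n^{-2/(p+4)}.$$

Averaging the bound of Theorem 1 gives $E\bar\Delta\le C\bar\epsilon_n\log n$ on all of $\mathcal S$. So Theorem 3 is sharp up to logarithms for $p\le4$.

## 4. Two Impossibility Results

We have assumed independence and fixed inputs. Neither restriction can simply be dropped.

**Theorem 4.** *In each case below there are two data generating processes, with uniform $Z_i$ and Cobb–Douglas frontiers, and a constant $c>0$ with the following property. For all large $n$, every collusion-proof rule has $E\bar\Delta\ge c$ under one of the two.*

*a) A2 is replaced by the condition that $E(R_i|X_i)$ and $V(R_i|X_i)$ are constant.*

*b) A1–A4 hold, but the definition of collusion-proofness also lets coalition members increase their inputs.*

Part a) concerns the model of Martins-Filho and Yao (2007) and Martins-Filho et al. (2013). By Lemma 1, any deterministic ranking that is consistent throughout that model can, for large $n$, be manipulated at some sample by at most three firms.

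## 5. Summary and Conclusions

When efficiency is independent of inputs that firms cannot manipulate, a ranking can be collusion-proof and still attain the nonparametric smoothing rate. This holds for up to three inputs, and for four up to a logarithm. With more inputs the optimal exponent is $1/p$. A translog specification does not improve these rates.

We have not removed the logarithmic gap for $p\ge4$, nor decided whether a lottery is needed there. The optimal average error for $p\ge5$ also remains open. Finally, our definition ignores the cost of wasted output, so it is most relevant when rewards are large relative to that cost.

## Appendix: Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We write $\|x\|_S=\sum_{i\in S}|x_i|$, and $\|x\|$ for the full sum. Coordinatewise maximum and minimum are $\vee$ and $\wedge$. A function $h$ on $[0,1]^p$ is identified with the vector $(h(Z_i))_i$.

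Put $U_i=1-F(e_i)$. These variables are uniform, and the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$P\big(\max_i|r_i^*/n-U_i|>x\big)\le2e^{-2nx^2}.\tag{3}$$

**Proof of Lemma 1.** Give reward 1 to the top $k$ and 0 to the rest, and let $S$ contain every firm but $j$. The total reward is fixed, so collusion-proofness gives (M). Conversely, every schedule is a constant plus a nonnegative combination of such schedules. Under (M) no outsider loses, so the coalition cannot gain.

If a deterministic rule violates (M), it does so when a single firm $i\ne j$ lowers its output and $j$ leaves the top $k$. If $i$ also leaves, two other firms enter, and together with $i$ they gain. If $i$ does not leave, some firm enters, and that firm together with $i$ gains. ∎

**Proof of Lemma 2.** Add a node $o$ and, for each firm $i$, an arc from $o$ to $\alpha(i)$ carrying $\pi_i$. Let $x$ and $x'$ be the optimal flows for $(y,k)$ and $(y',k')$.

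Since $k'\ge k$, the only possible source of $x'-x$ is $o$. Hence $x'-x$ is a sum of flows along simple paths from $o$ and simple cycles, all agreeing in sign with $x'-x$ on every arc. In the integer version these flows can be taken integral.

Suppose $\pi'_j<\pi_j$. No simple path from $o$ returns to $o$, so one of the cycle flows, $\gamma$, decreases $\pi_j$. It increases exactly one other coordinate $\pi_l$ and changes no other firm's arc. The flows $x+\gamma$ and $x'-\gamma$ are feasible for the respective problems.

Passing from $(x,x')$ to $(x+\gamma,x'-\gamma)$ does not decrease the sum of the two objectives. Indeed, the quadratic terms are concave in each coordinate, and the linear terms change by $\gamma_l(y_l-y'_l)\ge0$. So both new flows are optimal.

In the continuous version this contradicts uniqueness. In the integer version one of the two changes increases $\pi$ lexicographically, which is again a contradiction. ∎

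**Proof of Theorem 1.**

*Step 1: optimality conditions.* Fix $k$. There are multipliers $u_\alpha$ such that

$$\pi_i>0\Rightarrow y_i\ge u_{\alpha(i)},\qquad\pi_i<1\Rightarrow y_i\le u_{\alpha(i)}+1/m,\tag{4}$$

and the flow on an edge from $\alpha$ to $\beta$ is $m\nu(u_\alpha-u_\beta)+\varrho_{\alpha\beta}$. In the continuous version these are the Kuhn–Tucker conditions, with $\varrho=0$.

In the integer version, replace each term of (2) by its piecewise linear interpolant through the integers. The resulting flow problem has an integer optimum, so our solution solves it. Duality then gives the stated conditions with $|\varrho_{\alpha\beta}|\le1/2$.

Let $(Lu)_\alpha=\sum_{\beta\sim\alpha}(u_\alpha-u_\beta)$, the sum running over adjacent cells. The constraint in (2) becomes

$$m(Lu)_\alpha=\nu^{-1}\sum_{i:\alpha(i)=\alpha}(\pi_i-1\{i\le k\})-\nu^{-1}(\operatorname{div}\varrho)_\alpha.\tag{5}$$

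*Step 2: the noise.* Let $H=(I+mL)^{-1}=\int_0^\infty e^{-t}e^{-mtL}dt$. The matrix $e^{-tL}$ is the $p$-fold tensor product of the kernel $K_t$ of the continuous time walk on $\{1,\dots,m\}$.

That kernel is obtained by folding the walk on $\mathbb Z$, whose distribution is unimodal with maximum at most $C(1+t)^{-1/2}$. Therefore

$$\sum_l|K_t(j,l+1)-K_t(j,l)|\le C(1+t)^{-1/2},\qquad K_t(j,l)\le m^{-1}+C(1+t)^{-1/2}.$$

We integrate these bounds and use $H^2=\int_0^\infty te^{-t}e^{-mtL}dt$ to obtain

$$\max_{\alpha,\beta}H_{\alpha\beta}\le\frac{C\lambda}m,\qquad\sum_\beta H_{\alpha\beta}^2\le\frac{C\lambda}{m^2},\qquad|(H\operatorname{div}\varrho)_\alpha|\le\frac C{\sqrt m}.$$

For $s\in\{0,1/n,\dots,1\}$, put

$$S_\alpha=\nu^{-1}\sum_{i:\alpha(i)=\alpha}(1\{U_i\le s\}-1\{i\le k\}).$$

Then $ES_\alpha=(s-k/n)g_\alpha$, where $g_\alpha=m^pP(Z_1\in\alpha)\in[1/B,B]$.

Each coordinate of $HS$ is a sum of independent terms bounded by $C\lambda/(m\nu)$, with total variance at most $C\lambda/(m^2\nu)$. Since $\nu\ge\lambda\log n$, Bernstein's inequality bounds its deviation from the mean by $C/m$, except with probability $2n^{-6}$.

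Take a union bound over $(\alpha,k,s)$, and use (3) together with $n\ge m^2\log n$. With probability at least $1-1/n$ we get $\max_i|r_i^*/n-U_i|\le C/m$ and, for all $k$ and $s$,

$$w=H(S-ES-\nu^{-1}\operatorname{div}\varrho)\quad\text{satisfies}\quad\max_\alpha|w_\alpha|\le C/m.$$

For the integer version this uses $\nu\ge\sqrt m$. We work on this event.

*Step 3: a maximum principle.* Fix a firm $i$ and let $d=d(Z_i)$. We may assume $d\ge2/m$, since otherwise the theorem is trivial for $i$. Define

$$\chi(z)=\frac Bd\sum_{a=1}^p\big[(d-z_a)_+^2+(z_a-1+d)_+^2\big],$$

and evaluate $f$ and $\chi$ at cell centers. Then $\chi\ge0$ and $\chi_{\alpha(i)}\le C/m$.

Consider the contribution of one coordinate direction to $L(f+\chi)$. At a cell with two neighbors in that direction, it is at least $-3B/(dm^2)$. At a cell with one neighbor, it is at least $-B/m+B(2d-2/m)/(dm)\ge0$. Hence $mL(f+\chi)\ge-3pB/(md)$.

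Put $v=u-f-\chi-w$. By (5) and the definition of $w$,

$$m(Lv)_\alpha=\nu^{-1}\sum_{j:\alpha(j)=\alpha}(\pi_j-1\{U_j\le s\})+\big[ES_\alpha+w_\alpha-m(L(f+\chi))_\alpha\big].$$

Choose the largest $s\le k/n-C_1/(md)$, with $C_1$ so large that the bracket is negative. At a cell $\alpha$ where $v$ is maximal we have $(Lv)_\alpha\ge0$. That cell therefore contains a firm $j$ with $\pi_j>0$ and $U_j>s$.

By (4), $\max v\le e_j+C/m$. It follows that $u_{\alpha(i)}\le f(Z_i)+e_j+C/m$. If $\pi_i^k<1$, then (4) gives $e_i\le e_j+C/m$, and A2 gives $U_i\ge s-C/m$. Thus

$$\pi_i^k<1\ \Longrightarrow\ U_i\ge k/n-C/(md).$$

This also holds trivially when no $s$ can be chosen.

Now repeat the argument with $-\chi$ in place of $\chi$, the smallest $s\ge k/n+C_1/(md)$, and a cell where $v$ is minimal. That cell contains a firm with $\pi_j<1$ and $U_j\le s$, and we obtain

$$\pi_i^k>0\ \Longrightarrow\ U_i\le k/n+C/(md).$$

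The rank $r_i$ drawn by the lottery satisfies $\pi_i^{r_i}>0$ and $\pi_i^{r_i-1}<1$. So $|r_i/n-U_i|\le C/(md)$, which proves the theorem. ∎

For the remaining proofs, fix a collusion-proof rule and a number $k$, and write $\pi=\pi^k$.

**Lemma 3.**

*a) If $y\ge y'$ on $A$ and $y\le y'$ off $A$, then $\sum_A\pi_i(y)\ge\sum_A\pi_i(y')$.*

*b) If $y=y'$ off $S$, then $\|\pi(y)-\pi(y')\|_{S^c}\le\|\pi(y)-\pi(y')\|_S$. In particular, $\|\pi(y)-\pi(y')\|\le2|S|$.*

*c) $\|\pi(y\vee y')-\pi(y)\|\le2\|\pi(y')-\pi(y)\|_{\{y'>y\}}$. The same holds with $\wedge$ and $\{y'<y\}$.*

*d) If $\sum_iv_i=k$, then $\|\pi(y\vee y')-v\|\le\|\pi(y)-v\|+\|\pi(y')-v\|$. The same holds with $\wedge$.*

**Proof.** By (M), $\pi_i(y\vee y')\le\pi_i(y)$ where $y_i\ge y_i'$, and $\pi_i(y\vee y')\le\pi_i(y')$ where $y'_i\ge y_i$. The reverse inequalities hold for $\wedge$.

Summing over $i$ gives a). Parts c) and d) follow because a vector with zero sum has norm twice the sum of its positive parts, and also twice the sum of its negative parts.

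For b), apply a) with $A=\{y>y'\}\cup\{i\notin S:\pi_i(y)<\pi_i(y')\}$. Then exchange $y$ and $y'$, and add the two inequalities. ∎

**Normalization for Theorems 2 and 3.** Subtracting a fixed Cobb–Douglas function from $y$ and multiplying by a positive constant preserves (M) and the true ranks. We may therefore assume that $\mathcal T$ contains all coefficient vectors in $[-5p,5p]^{p+2}$.

By A4, $g_e\ge\kappa>0$ on some interval $[t_0-3\tau,t_0+3\tau]$. Let $\mathcal K$ be the set of $k$ such that $1-k/n=F(t)$ for some $t$ with $|t-t_0|\le\tau$. Then $|\mathcal K|\ge cn$. For $k\in\mathcal K$ and the corresponding $t$, put $s_i(e)=1\{e_i>t\}$.

**Lemma 4.** *Let $k\in\mathcal K$, let $\eta>0$ be small, and let $z_0\in[1/4,3/4]^p$. Put $b(z)=\eta-|z-z_0|^2$ and $A=\{i:b(Z_i)>0\}$. There are variables $e'_i$ with the following properties.*

*i) $N=\#\{i:e_i\le t<e'_i\}$ is binomial with mean at least $cn\eta^{1+p/2}$.*

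*ii) Given $Z_i$, the density of $e_i'$ is at most $2g_e$. The likelihood ratio $\Lambda$ of $(Z,e')$ with respect to $(Z,e)$ satisfies $E\Lambda(Z,e')\le\exp(Cn\eta^{2+p/2})$.*

*iii) For every function $\ell$,*

$$N\le\|\pi(\ell+b+e)-s(e)\|_A+\|\pi(\ell+e')-s(e')\|_A.$$

**Proof.** Given $Z_i=z$, let $e_i'$ have density

$$g_e+\frac{\kappa\,b_+(z)}\tau\big(1_{(t,t+\tau]}-1_{(t-\tau,t]}\big).$$

Its distribution function at $x$ lies between $F(x-b_+(z))$ and $F(x)$. The quantile coupling therefore gives $e_i\le e'_i\le e_i+b_+(Z_i)$.

We have $EN=n\kappa Eb_+(Z_1)$. The $\chi^2$ divergence of one observation is at most $CEb_+^2(Z_1)$. This proves i) and ii).

Finally, $b+e\ge e'$ on $A$ and $b+e\le e'$ off $A$. Since $N=\sum_A(s_i(e')-s_i(e))$, Lemma 3a gives iii). ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bounds, suppose that a rule satisfies $P_f(\Delta>\epsilon)\le1/n$ on $\mathcal T$, where $n\epsilon^2\ge\log n$. Fix $k\in\mathcal K$ and let $z_0$ be the center of the cube.

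By (3), the following holds for each $f\in\mathcal T$, except on an event of probability at most $2/n$:

$(*)$ Every firm with $Z_i\in G$ and $|F(e_i)-F(t)|>2\epsilon$ is in the top $k$ if and only if $e_i>t$.

*First lower bound.* Take $\eta=c_0(\log n/n)^{2/(p+4)}$, with $c_0$ so small that $E\Lambda(Z,e')\le n^{1/10}$. Suppose $\epsilon=c_1\eta$. By the Cauchy–Schwarz inequality, $(*)$ fails for the data $(Z,e')$ with probability at most $2n^{-0.45}$.

Take expectations in Lemma 4iii with $\ell=0$. The binomial variable $|A|$ exceeds $2E|A|$ with probability $o(1/n)$, so

$$cn\eta^{1+p/2}\le Cn\eta^{p/2}(\epsilon+n^{-0.45})+1.$$

Since $\eta\ge cn^{-0.4}$, this is impossible for small $c_1$ and large $n$.

*Second lower bound.* For $p\le3$ the first bound is the larger one. So let $p\ge4$, and suppose $\epsilon=c_1n^{-1/p}$.

*Step 1: the rule stays accurate when efficiencies are compressed toward the cutoff.* Let $I=\{i:Z_i\in G\}$. Split $I$ into $I^+$, $I^-$ and $I^0$, according as $F(e_i)-F(t)$ exceeds $2\epsilon$, is below $-2\epsilon$, or neither. Then $E|I^0|\le4n\epsilon$. Put

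$$\Gamma(y)=\sum_{I^+}(1-\pi_i(y))+\sum_{I^-}\pi_i(y).$$

By $(*)$, $E\Gamma(f+e)\le2$ for $f\in\mathcal T$. By Lemma 3a, $\Gamma$ does not increase when outputs rise on $I^+$, fall on $I^-$ and stay fixed elsewhere.

Let $\epsilon'=3\epsilon/\kappa$. Define $\bar e_i=t\pm\epsilon'$ on $I^\pm$, and $\bar e_i=e_i$ elsewhere. We claim that, for large $n$,

$$E\Gamma(f+\bar e)\le n\epsilon\qquad\text{for all }f\in\mathcal T.\tag{6}$$

Let $T=\lceil2\epsilon^{-1}\log n\rceil$. Given $Z$ and the sets $I^\pm$, draw $T$ independent copies of the errors on $I^+$, and $T$ on $I^-$, from their conditional laws. Let $e^{ll'}$ use copy $l$ on $I^+$, copy $l'$ on $I^-$, and $e$ elsewhere.

Each $(Z,e^{ll'})$ has the law of $(Z,e)$ and defines the same sets $I^\pm$. By Lemma 3b,

$$E\|\pi(f+e^{ll'})-\pi(f+e)\|\le2E\big[\Gamma(f+e^{ll'})+\Gamma(f+e)\big]\le8.$$

Put $\hat e=\bigwedge_l\bigvee_{l'}e^{ll'}$. Lemma 3d with $v=\pi(f+e)$ gives $E\Gamma(f+\hat e)\le8T^2+2$.

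Each redrawn error lies within $\epsilon'$ of $t$ with probability at least $\epsilon$. So, except with probability $1/n$, we have $\hat e\le\bar e$ on $I^+$ and $\hat e\ge\bar e$ on $I^-$. Hence $E\Gamma(f+\bar e)\le8T^2+3$. As $p\ge4$, this is $o(n\epsilon)$, which proves (6).

*Step 2: maxima and minima of frontiers.* Write $\Pi(h)=\pi(h+\bar e)$. By (6),

$$E\|\Pi(f)-\Pi(f')\|_I\le6n\epsilon\qquad\text{for }f,f'\in\mathcal T.$$

Choose $r>0$ so that $G$ contains the ball of radius $2r$ about $z_0$. From now on let $b(z)=r^2-|z-z_0|^2$. For affine $\ell$ with $|\ell|\le r^2$ on the cube, define $h_\ell=0\vee(b\wedge\ell)$.

The sets $\{\ell<b\}$ and $\{b\wedge\ell>0\}$ lie in $G$. Two applications of Lemma 3c therefore give

$$E\|\Pi(b\wedge\ell)-\Pi(b)\|\le12n\epsilon,\qquad E\|\Pi(h_\ell)-\Pi(0)\|\le36n\epsilon.$$

Suppose $h$ is built by maxima and minima from at most $J$ such functions, counted with repetition and chosen independently of $(Z,e)$. Lemma 3d and (6) then give

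$$E\Gamma(h+\bar e)\le37Jn\epsilon.\tag{7}$$

*Step 3: a profile with additive slab effects.* Let $m=\lceil n^{1/p}\rceil$. Cut each coordinate direction $a$ into $m$ equal slabs, and let $j_a(i)$ index the slab of firm $i$.

Let $\omega(x)=\frac{15}{16}(1-(x-1)^2)^2$ on $[0,2]$, with distribution function $\Omega$. Put $\xi_i=\Omega^{-1}(F(e_i))$ and $\xi^*=\Omega^{-1}(F(t))$. Let the variables $\zeta_{aj}$ have density $\omega$ and be independent of each other and of the data.

Fix $\delta\in(0,1)$, and put $\eta=\epsilon'/\delta$ and $A=\{i:b(Z_i)>0\}$. Define

$$y_i=t+\eta\Big(\xi_i-\xi^*+\sum_a\zeta_{a,j_a(i)}\Big)\quad(i\in A),\qquad y_i=\bar e_i\quad(i\notin A).$$

We claim that

$$\mathcal E:=E\sum_{i\in A}\big|\pi_i(y)-1\{\xi_i>\xi^*\}\big|\le n(C\delta+C_\delta c_1),\tag{8}$$

where $C$ and $C_\delta$ do not depend on $c_1$, and $C$ does not depend on $\delta$.

Let $\tilde\zeta_{aj}$ be $\zeta_{aj}$ rounded down to $\delta\mathbb Z$. Put $\ell^+_{aj}=r^2(z_a-(j-1)/m)$ and $\ell^-_{aj}=r^2(j/m-z_a)$. For $q\in(\delta\mathbb Z\cap[0,2])^p$, let $\ell_q$ be the constant $\eta\sum_aq_a$, which is at most $r^2$ for large $n$. With an empty maximum read as 0, define

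$$h=\bigvee_q\ \bigwedge_a\ \bigvee_{j:\tilde\zeta_{aj}=q_a}\big(h_{\ell^+_{aj}}\wedge h_{\ell^-_{aj}}\wedge h_{\ell_q}\big).$$

This formula has $J\le C_\delta m$ terms, and $h(Z_i)=0$ off $A$.

Call $i\in A$ *regular* if all of the following hold:

- $b(Z_i)\ge2p\eta$;
- $Z_i$ is at distance at least $2p\eta/r^2$ from every slab wall;
- $i\notin I^0$ and $|\xi_i-\xi^*|\ge(p+1)\delta$.

The expected number of other firms in $A$ is at most $Cn(m\eta+\epsilon+\delta)$.

For regular $i$ we have $h(Z_i)=\eta\sum_a\tilde\zeta_{a,j_a(i)}$. Hence $y_i\ge h(Z_i)+\bar e_i$ if $i\in I^+$, and $y_i\le h(Z_i)+\bar e_i$ if $i\in I^-$.

By the monotonicity of $\Gamma$ and Lemma 3b, $\Gamma(y)$ exceeds $\Gamma(h+\bar e)$ by at most twice the number of irregular firms in $A$. Since $\mathcal E\le E\Gamma(y)+E|I^0|$ and $m\epsilon\le2c_1$, (7) gives (8).

*Step 4: no collusion-proof rule can remove such effects.* The score $\psi=-\omega'/\omega$ is increasing, with mean 0 and variance 10 under $\omega$. Let $E'$ denote expectation given $Z$ and the errors outside $A$. For $l\in A$ and any $i$, put

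$$w_{il}=E'[\psi(\xi_l)\pi_i(y)].$$

Then $\sum_iw_{il}=0$. For $i\ne l$ we have $w_{il}\le0$, because $\pi_i$ is nonincreasing in $\xi_l$ by (M).

Let $S$ be the set of firms of $A$ in slab $(a,j)$. Adding a number to $\zeta_{aj}$ changes $y$ exactly as adding it to every $\xi_l$ with $l\in S$. The density $\omega$ is continuously differentiable, so we may differentiate the two expectations at zero shift. This gives $E'[\psi(\zeta_{aj})\pi_i(y)]=\sum_{l\in S}w_{il}$. Summing over $i\in S$,

$$\sum_{i\in S}E'[\psi(\zeta_{aj})\pi_i(y)]=\sum_{l\in S}\sum_{i\notin S}|w_{il}|.\tag{9}$$

Call $l\in A$ *solitary* if no other firm shares all its $p$ slabs. By A1, the expected number of solitary firms is at least $cn$.

Sum (9) over all slabs. The right side is then at least the sum, over solitary $l$, of $\sum_{i\ne l}|w_{il}|=w_{ll}$.

On the left side we may subtract $1\{\xi_i>\xi^*\}$ from $\pi_i$, since it is independent of $\zeta$. By the Cauchy–Schwarz inequality, the left side has expectation at most $p\sqrt{10n\mathcal E}$.

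Also $E[\psi(\xi_l)1\{\xi_l>\xi^*\}]=\omega(\xi^*)\ge c$. So the sum of the solitary $w_{ll}$ has expectation at least $cn-\sqrt{10n\mathcal E}$.

Hence $\mathcal E\ge cn$, with $c$ independent of $\delta$ and $c_1$. This contradicts (8) if first $\delta$ and then $c_1$ is chosen small. ∎

**Proof of Theorem 3.** Fix $k\in\mathcal K$ and apply Lemma 4 with $\eta=n^{-2/(p+4)}$. Then $E\Lambda(Z,e')\le C_1$ and $EN\to\infty$. So the event $\{\Lambda(Z,e')\le4C_1,\ N\ge EN/2\}$ has probability at least $1/2$ for large $n$.

Integrate Lemma 4iii over this event, and change measure in the second term. For every $\ell$ and $z_0$,

$$cn\eta^{1+p/2}\le E\|\pi(\ell+b+e)-s(e)\|_A+E\|\pi(\ell+e)-s(e)\|_A.$$

Take $z_0$ uniform on $[1/4,3/4]^p$, and $\ell$ affine with coefficients uniform on $[-1,1]^{p+1}$. Let $\ell'$ be affine with coefficients uniform on $[-3p,3p]^{p+1}$, independent of everything else.

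Given $z_0$, the affine functions $\ell$ and $\ell+b+|z|^2$ have laws bounded by a constant times the law of $\ell'$. Moreover, $P(i\in A\,|\,Z)\le C\eta^{p/2}$.

Let $\pi_i^*=1\{r_i^*\le k\}$, so that $E\|\pi^*-s(e)\|\le\sqrt n=o(n\eta)$. With $h=\ell'-|z|^2$, we obtain

$$cn\eta\le E\|\pi(h+e)-\pi^*\|+E\|\pi(\ell'+e)-\pi^*\|.$$

Let $\ell_i$ be the tangent plane of $h$ at $Z_i$. It lies above $h$ and agrees with it at $Z_i$, so (M) gives $\pi_i(h+e)\ge\pi_i(\ell_i+e)$. Therefore

$$\|\pi(h+e)-\pi^*\|=2\sum_i(\pi_i^*-\pi_i(h+e))_+\le2\sum_i|\pi_i^*-\pi_i(\ell_i+e)|.$$

Let $\ell''$ have coefficients uniform on $[-5p,5p]^{p+1}$, so that $\ell''\in\mathcal C$. Given $(Z,e)$, the laws of $\ell'$ and of each $\ell_i$ are bounded by a constant times the law of $\ell''$. Thus $E\|\pi(\ell''+e)-\pi^*\|\ge cn\eta$.

Now sum over $k\in\mathcal K$ and use

$$|r_i-r_i^*|=\sum_k\big|1\{r_i\le k\}-1\{r_i^*\le k\}\big|.\tag{10}$$

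This gives $E\bar\Delta\ge c\eta$ on average over $\ell''$, and hence for some member of $\mathcal C$. ∎

**Proof of Theorem 4.** Let $\gamma=1/1000$ and $|k-n/2|\le\gamma n$. Under process $j\in\{0,1\}$, write $\pi^{(j)}$ for $\pi$, and let $s^{(j)}_i$ indicate that $R_i$ exceeds its population median. We will show that

$$E\|\pi^{(0)}-s^{(0)}\|+E\|\pi^{(1)}-s^{(1)}\|\ge n/40.\tag{11}$$

Each $s^{(j)}$ is within expected distance $\gamma n+\sqrt n$ of the indicator of the true top $k$. So summing (11) over $k$ and using (10) proves the theorem.

Below, $x=z_1-1/2$, and $f^0$ is a Cobb–Douglas log frontier whose first elasticity is $1/10$.

a) Let $P_3$ be the Legendre polynomial of degree 3. The densities $g^\pm(v)=1\mp\frac12P_3(2v-1)$ on $[0,1]$ have the same mean and variance. They give mass $\frac12\pm\frac1{32}$ to $(\frac12,1]$.

Put $R=1-\gamma+\gamma V$. Under process 0 the log frontier is $f^0$, and $V$ has density $g^+$ for $x>0$ and $g^-$ otherwise. Under process 1 the log frontier is $f^0+x$, and the two densities are exchanged. The population median of $V$ is $1/2$ in both.

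Couple the processes so that they have the same inputs, and let $A_0$ be the set of firms with $x>0$. The set $\{y^{(1)}>y^{(0)}\}$ differs from $A_0$ only among firms with $|x|\le2\gamma$. Lemma 3a therefore gives

$$E\sum_{A_0}(\pi_i^{(1)}-\pi_i^{(0)})\ge-4\gamma n.$$

On the other hand, $E\sum_{A_0}(s_i^{(0)}-s_i^{(1)})=n/32$. This proves (11).

b) Call a production plan better than another if it has no more of any input and no less output. The proofs of Lemma 1 and of Lemma 3a and 3b carry over to this order, for two samples in which each firm's two plans are comparable.

Let $e$ be uniform on $[-1,0]$, and let the log frontiers be $f^0$ and $f^0+x/10$. Put $v=y-f^0(z)+1/2$. Under process 0, $(x,v)$ is uniform on the square $[-\frac12,\frac12]^2$. Under process 1 it is uniform on the parallelogram $|x|\le\frac12$, $|v-x/10|\le\frac12$.

Within the square, define the triangles

$$D=\{x<0,\ \tfrac12+\tfrac x{10}<v\le\tfrac12\},\qquad D'=\{x>0,\ \tfrac14\le v<\tfrac14+\tfrac x{10}\}.$$

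Move firms in $D$ by $(x,v)\mapsto(-x,\frac34-v)$, which maps $D$ onto $D'$. This raises the first input. It lowers log output, because $v$ falls by at least $0.15$ while $f^0$ rises by at most $0.1$. Move firms originally in $D'$ by $v\mapsto v+\frac14$, which raises output only. Apply the mirror images of these maps on $-D$ and $-D'$, and leave all other firms fixed.

The resulting map preserves area and takes the square onto the parallelogram. So it couples the two processes, and each firm's two plans are comparable.

On the set $S$ of moved firms, $s^{(0)}=s^{(1)}$. Lemma 3b and the triangle inequality give

$$\|s^{(0)}-s^{(1)}\|\le\|\pi^{(0)}-s^{(0)}\|+\|\pi^{(1)}-s^{(1)}\|.$$

The left side counts the firms with $v$ between $0$ and $x/10$, and its expectation is $n/40$. This proves (11). ∎
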